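# A planted clique barrier to estimating large bandable covariance matrices in Schatten norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bandable covariance matrices can be estimated at the minimax rate by fast procedures under both the Frobenius norm and the operator norm. We show that, under the planted clique hypothesis, this can fail for norms lying between the two. We take $n$ Gaussian observations whose dimension $p\ge n$ is polynomial in $n$. The rows of the covariance matrix decay with exponent $\alpha$ in an $\ell_s$ sense, so that $s=\infty$ gives entrywise decay and $s=1$ gives the Bickel–Levina class. Under the hypothesis, we determine up to a factor $n^{o(1)}$ the best Schatten $q$-norm risk attainable in polynomial time, for all $1\le s\le\infty$ and $2\le q\le\infty$. It exceeds the minimax risk by a power of $n$ if and only if $s<2$ and $(2\alpha+2)s<q<2+(2\alpha+1)s/(s-1)$. One explicit estimator attains it without knowing $\alpha$, $s$ or $q$. We also prove, unconditionally, that for finite $q$ every banding or tapering of the sample covariance matrix is polynomially worse than this estimator, however it is tuned, unless $q=2$ and $s\ge2$.

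*Key words and phrases:* Bandable covariance matrix, Computational lower bound, Planted clique, Schatten norm, Stein's unbiased risk estimation.

## 1. Introduction

Banding entered high-dimensional covariance estimation through the work of Wu and Pourahmadi (2003) and Bickel and Levina (2008). Cai et al. (2010) then found the minimax rates for bandable matrices under the operator and Frobenius norms. Later work made these rates attainable without knowing how fast the entries decay. For the operator norm, Cai and Yuan (2012) used block thresholding, and Huang et al. (2026) showed that a data-driven bandwidth suffices. For the Frobenius norm, Yi and Zou (2013) and Li and Zou (2016) chose the bandwidth by Stein's unbiased risk estimation (SURE). Li et al. (2018) used martingale limit theory to show that SURE-tuned banding, besides being risk optimal, recovers the true bandwidth under a signal condition. All of these procedures run in polynomial time.

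The two norms are the endpoints $q=2$ and $q=\infty$ of the Schatten norms, which take the $\ell_q$ norm of the singular values. Intermediate values of $q$ measure both how large the errors are and in how many directions they occur. The case $q=4$ appears in the central limit theorem of Hall (1984): for the symmetric kernel $x^TDy$ and standard normal data, his condition requires $\operatorname{tr}(D^4)/\{\operatorname{tr}(D^2)\}^2\to0$.

We ask how far the risk optimality of SURE-tuned banding extends across these norms, and how much of the shortfall another fast method can recover. For Gaussian data of polynomial dimension $p\ge n$, and under the planted clique hypothesis, we find the exact exponent of the best polynomial-time risk. The result covers a scale of classes running from that of Li et al. (2018) to that of Bickel and Levina (2008). All of these classes have the same minimax exponent, but their polynomial-time exponents differ. On the Bickel–Levina class there is a gap for every $2\alpha+2<q<\infty$, although there is none at $q=2$ or $q=\infty$.

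Planted clique lower bounds are known for sparse principal components (Berthet and Rigollet, 2013; Wang et al., 2016), sparse canonical correlations (Gao et al., 2017) and sparse matrix detection (Cai and Wu, 2020). Chen and Xu (2016) conjectured a barrier for recovering many planted submatrices. The closest result is that of Ma and Wu (2015), who showed that the hardness of estimating one sparse submatrix depends on the Schatten norm used. In their problem the operator norm is hard. In ours it is easy, and missing one planted submatrix per diagonal block costs less than the minimax risk. Our reduction therefore hides the unknown clique among many simulated ones and shows that a polynomial-time estimator must miss a large number of them. To our knowledge, no computational barrier was previously known for bandable covariance estimation.

Section 2 gives the minimax benchmark and a lower bound for tuned banding. Section 3 contains the main results, on polynomial-time estimation. Section 4 tabulates the exponents. All proofs are in the Supplementary Materials that follow.

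## 2. Limits of the SURE Information Criterion

We observe independent vectors $X_1,\dots,X_n$ from $N_p(0,\Sigma)$ and put $S=n^{-1}\sum_lX_lX_l^T$. An unknown mean can be removed by Helmert's transformation at the cost of one observation. Throughout,
$$n\le p\le n^{c_0},\qquad 1\le s\le\infty,\qquad 2\le q\le\infty, \tag{2.1}$$
and $n$ is sufficiently large. The numbers $c_0,s,q$ and $\alpha,M_0,M_1>0$ are fixed, and the positive constants $c,C$ may depend on them. We write $t'$ for the exponent conjugate to $t$.

The parameter space is
$$\mathcal F_{\alpha,s}=\Big\{\Sigma\succeq0:\ \lambda_{\max}(\Sigma)\le M_0,\ \ \max_i\big\|(\sigma_{ij})_{j:|i-j|\ge k}\big\|_{\ell_s}\le M_1k^{-\alpha-1/s'}\ \text{ for all }k\ge1\Big\}. \tag{2.2}$$
For $s=\infty$ the tail condition reads $|\sigma_{ij}|\le M_1|i-j|^{-\alpha-1}$, which defines the class $\mathcal G_\alpha$ of Li et al. (2018). For $s=1$ it is the condition of Bickel and Levina (2008). Up to a change of $M_1$, the classes grow as $s$ decreases.

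Let $\|A\|_q$ be the $\ell_q$ norm of the singular values $d_1(A)\ge d_2(A)\ge\cdots$, and write $\|A\|_F=\|A\|_2$ and $\|A\|=\|A\|_\infty$. For a $d\times d$ matrix, the normalized norm $N_q(A)=d^{-1/q}\|A\|_q$ is nondecreasing in $q$. The risk of an estimator is
$$R_q(\hat\Sigma)=\sup_{\Sigma\in\mathcal F_{\alpha,s}}\mathbb E\,N_q(\hat\Sigma-\Sigma)^2 .$$

We first need a benchmark that ignores computing time. Define
$$\theta_F=\frac1{2\alpha+2},\qquad \theta_O=\frac{1-2/q}{2\alpha+1},\qquad \theta^*=\max(\theta_F,\theta_O). \tag{2.3}$$

**Theorem 1.** *Under (2.1), with the infimum taken over all estimators, randomized or not,*
$$c\,n^{\theta^*-1}\le\inf_{\hat\Sigma}R_q(\hat\Sigma)\le C(\log n)^4\,n^{\theta^*-1}.$$

At $q=2$ and $q=\infty$ these are the exponents of Cai et al. (2010). The estimator behind the upper bound is defined by exponentially many constraints.

Next, consider estimators of the form
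$$\hat\Sigma^w=\big(w_{|i-j|}S_{ij}\big)_{1\le i,j\le p}, \tag{2.4}$$
where the weights $w_0,w_1,\dots$ are arbitrary real functions of the data. This covers banding and tapering with the bandwidth chosen by SURE, by cross-validation or by any other rule.

**Theorem 2.** *Under (2.1), every estimator of the form (2.4) satisfies*
$$R_q(\hat\Sigma^w)\ge c\,n^{\theta_T-1},\qquad\text{where}\quad\theta_T=\frac1{2\alpha+1+2/\max(q,s')}.$$

For finite $q$ we have $\theta_T>\theta_O$. We also have $\theta_T>\theta_F$ unless $q=2$ and $s\ge2$. Hence the Frobenius optimality of SURE-tuned banding on $\mathcal G_\alpha$ extends to no $q\in(2,\infty)$, and changing the tuning criterion does not help.

## 3. Limits of Polynomial-Time Estimation

We now leave the family (2.4) but keep the requirement of polynomial running time. A third exponent then appears:
$$\theta_C=\frac{1-1/q}{2\alpha+2-1/s},\qquad \theta^\dagger=\max(\theta_F,\theta_O,\theta_C). \tag{3.5}$$

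Our estimator uses a dyadic partition like that of Cai and Yuan (2012). For $k=1,2,4,\dots$, cut $\{1,\dots,p\}$ into consecutive intervals $I_{k,1},I_{k,2},\dots$ of length $k$, the last possibly shorter. Call $B=I_{k,g}\times I_{k,h}$ a *$k$-block* if $|g-h|\ge2$ and $|\lceil g/2\rceil-\lceil h/2\rceil|\le1$. These blocks partition the pairs $(i,j)$ with $|i-j|\ge2$. Put
$$\lambda_k=20M_0\Big(\sqrt{\frac{k\log p}n}+\frac{k\log p}n\Big).$$

Let $T_\lambda$ be the map that replaces each singular value $d$ of a matrix by $(d-\lambda)_+$. For a $k$-block $B$, let $H_B$ be the matrix obtained by soft thresholding each entry of the submatrix $S_B$ at $\lambda_1$. We estimate $\Sigma_B$ by
$$H_B+T_{\lambda_k}(S_B-H_B). \tag{3.6}$$
Thus we first extract the large entries, and then the large singular values of what remains. For $|i-j|\le1$ we keep $S_{ij}$. Finally, we clip the eigenvalues of the resulting symmetric matrix to $[0,M_0]$ and call the result $\hat\Sigma^\dagger$. This estimator runs in polynomial time and does not depend on $\alpha$, $s$, $q$ or $M_1$.

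**Theorem 3.** *Under (2.1), $R_q(\hat\Sigma^\dagger)\le C(\log n)^4\,n^{\theta^\dagger-1}$.*

For finite $q$ we have $1/\theta_C>2\alpha+1+1/s'+1/q\ge1/\theta_T$. So for finite $q$, the estimator $\hat\Sigma^\dagger$ beats every estimator (2.4) by a power of $n$, unless $q=2$ and $s\ge2$.

To show that no further polynomial improvement is feasible, we use a weak form of the planted clique hypothesis. Let $G(\nu,1/2)$ be the Erdős–Rényi graph on $\nu$ vertices. Let $G(\nu,1/2,\kappa)$ be the same graph with a clique added on a uniformly chosen set of $\kappa$ vertices.

**Hypothesis PC.** *For every $\epsilon\in(0,1/2)$ and every randomized polynomial-time test of $G(\nu,1/2)$ against $G(\nu,1/2,\lfloor\nu^{1/2-\epsilon}\rfloor)$, the sum of the two error probabilities has a positive lower limit as $\nu\to\infty$.*

As in Brennan et al. (2018), we ignore rounding, both for tests and for estimators. Arithmetic, square roots, exponentials, logarithms, and uniform or normal draws have unit cost.

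**Theorem 4.** *Assume Hypothesis PC. For every randomized polynomial-time estimator $\hat\Sigma$ and every $\eta>0$,*
$$R_q(\hat\Sigma)\ge n^{\theta^\dagger-1-\eta}$$
*for all sufficiently large $n$ and all $p$ allowed by (2.1).*

The matrices that produce the exponent $\theta_C$ are exactly banded, and their block structure may be revealed to the statistician. The barrier therefore has nothing to do with choosing a bandwidth.

Direct calculation shows that $\theta_C>\theta_F$ if and only if $q>(2\alpha+2)s$. Likewise, $\theta_C>\theta_O$ if and only if $q<2+(2\alpha+1)s'$. Theorems 1, 3 and 4 thus give the whole phase diagram.

**Theorem 5.** *Assume (2.1) and Hypothesis PC. The minimax risk over $\mathcal F_{\alpha,s}$ can be attained within a factor $n^{o(1)}$ in polynomial time if and only if $q$ lies outside the interval*
$$(2\alpha+2)s<q<2+(2\alpha+1)s'. \tag{3.7}$$

The interval (3.7) is empty for $s\ge2$, and in particular for $\mathcal G_\alpha$. It opens around $q=4\alpha+4$ as $s$ falls below $2$, and it equals $(2\alpha+2,\infty)$ at $s=1$. For example, there is a gap under the Schatten 4-norm on the Bickel–Levina class exactly when $\alpha<1$.

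## 4. Numerical Values of the Exponents

Table 1 evaluates the formulas at $\alpha=1/2$. An entry $e$ stands for a risk of order $n^{-e+o(1)}$. The last column is the bound of Theorem 2, which we do not claim is always attained. Bold entries mark a computational gap. For $s=3/2$ the gap opens and then closes again as $q$ grows.

Table 1: Risk exponents for $\alpha=1/2$.

| $s$ | $q$ | Minimax | Polynomial time, under PC | Tuned banding, at best |
|---|---|---|---|---|
| $\infty$ | 2 | 2/3 | 2/3 | 2/3 |
| $\infty$ | 6 | 2/3 | 2/3 | 4/7 |
| 3/2 | 4 | 2/3 | 2/3 | 3/5 |
| 3/2 | 6 | 2/3 | **9/14** | 4/7 |
| 3/2 | 8 | 5/8 | 5/8 | 5/9 |
| 1 | 2 | 2/3 | 2/3 | 1/2 |
| 1 | 4 | 2/3 | **5/8** | 1/2 |
| 1 | 6 | 2/3 | **7/12** | 1/2 |
| 1 | $\infty$ | 1/2 | 1/2 | 1/2 |

## Supplementary Materials

### S1. Preliminaries

Write $L=\log p$, $E=S-\Sigma$ and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. Let $\rho_t(A)$ be the largest $\ell_t$ norm of a row or a column of $A$. We use the inequalities of Weyl, Mirsky and Hölder and the pinching inequality for Schatten norms (Bhatia, 1997). We also use
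$$N_q\le N_\infty^{1-t/q}N_t^{t/q}\qquad(t\le q,\ t<\infty). \tag{S.1}$$

**Concentration.** For a fixed matrix $A$, the variable $\langle A,E\rangle$ is the average of $n$ independent copies of $\sum_jb_j(Z_j^2-1)$. Here the $Z_j$ are independent standard normal, and the $b_j$ are the eigenvalues of $\Sigma^{1/2}(A+A^T)\Sigma^{1/2}/2$. Its variance is therefore at most $2M_0^2\|A\|_F^2/n$. The Gaussian chaos inequality (Boucheron et al., 2013, Example 2.12) gives
$$P\Big\{|\langle A,E\rangle|>2M_0\big(\|A\|_F\sqrt{x/n}+\|A\|\,x/n\big)\Big\}\le2e^{-x}. \tag{S.2}$$

Apply (S.2) with $x=5kL$ and $A=uv^T$, where $u$ and $v$ range over $1/4$-nets of size at most $9^k$ of the unit spheres attached to a $k$-block. The norm $\|E_B\|$ is at most twice the maximum over the nets. Single entries are handled as the case $k=1$. Hence, with probability at least $1-Cp^{-3}$,
$$\max_{i,j}|E_{ij}|\le\lambda_1,\qquad \|E_B\|\le\lambda_k\ \text{ for all $k$ and all $k$-blocks }B. \tag{S.3}$$

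**Reduction to one block.** We pad incomplete blocks with zeros so that they are $k\times k$. In a $k$-block we have $|i-j|>k$, so Hölder's inequality gives
$$\rho_t(\Sigma_B)\le M_1k^{-\alpha-1+1/t}\qquad(1\le t\le s). \tag{S.4}$$

The $k$-blocks fall into four families, according to $h-g\in\{\pm2,\pm3\}$. Each family has at most $p/k$ members, with disjoint rows and disjoint columns. Let $D$ be the error of a symmetric estimator that keeps $S_{ij}$ for $|i-j|\le1$. On the event (S.3),
$$N_q(D)\le3\lambda_1+4\sum_k\ \max_{k\text{-blocks }B}N_q(D_B),$$
and the sum has at most $CL$ terms.

By Mirsky's inequality, clipping the eigenvalues to $[0,M_0]$ moves the estimator by at most $N_q(D)$. It therefore at most doubles the error, and it bounds the loss by $M_0^2$. Write $x\lesssim y$ for $x\le CLy$, and put $\tilde D=\sqrt nD_B$. To bound the risk of the clipped estimator by $CL^4n^{\theta-1}$, with $\theta>0$, it is now enough to prove that
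$$N_q(\tilde D)\lesssim n^{\theta/2}\quad\text{for all blocks, with probability at least }1-Cp^{-3}. \tag{S.5}$$

**Three scales.** For a $k$-block put $a=\sqrt n\,k^{-\alpha-1}$. Define
$$k_F=n^{1/(2\alpha+2)}\ \le\ k_C=n^{1/(2\alpha+2-1/s)}\ \le\ k_O=n^{1/(2\alpha+1)}.$$
At these three values of $k$ we have $a=1$, $a=k^{-1/(2s)}$ and $a=k^{-1/2}$, respectively. Moreover,
$$k_F=n^{\theta_F},\qquad k_C^{1-1/q}=n^{\theta_C},\qquad k_O^{1-2/q}=n^{\theta_O}.$$

Both of our estimators will satisfy $\|D_B\|\le2\min(\lambda_k,M_1k^{-\alpha})$. Using the first bound for $k\le k_O$ and the second for $k>k_O$ gives
$$N_\infty(\tilde D)\lesssim\min(\sqrt k,\,ak). \tag{S.6}$$
This already proves (S.5) for the blocks with $k\le k_F$, whenever $\theta\ge\theta_F$.

**Members of the class.** Let $\Xi$ be symmetric and block diagonal, with blocks of size at most $2k$, and let $c_1=2^{-\alpha}M_1/M_0$. For large $k$,
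$$\rho_s(\Xi)\le c_1k^{-\alpha-1/s'}\quad\Longrightarrow\quad \tfrac{M_0}2(I+\Xi)\in\mathcal F_{\alpha,s}. \tag{S.7}$$
Indeed, the row tails have $\ell_s$ norm at most $M_1(2k)^{-\alpha-1/s'}$ and vanish from distance $2k$ on. Also $\|\Xi\|\le\rho_1(\Xi)\le2c_1k^{-\alpha}$, so all eigenvalues are $\{1+o(1)\}M_0/2$.

We need two lemmas. The first is a case of the Hausdorff–Young inequality of Russo (1977).

**Lemma 1.** *For a $k\times k$ matrix $A$ and $1\le t\le2$, we have $N_{t'}(A)\le\rho_t(A)$.*

*Proof.* Assume $\rho_t(A)=1$, and let $A(z)$ have entries $\operatorname{sign}(A_{ij})|A_{ij}|^{t(1-z/2)}$. For $\operatorname{Re}z=0$, all absolute row and column sums are at most one, so $\|A(z)\|\le1$. For $\operatorname{Re}z=1$, we have $\|A(z)\|_F\le\sqrt k$. Since $A(2/t')=A$, the three-lines theorem for Schatten norms gives $\|A\|_{t'}\le k^{1/t'}$. ∎

The second combines Maurey's empirical method (Pisier, 1981) with entrywise sampling in the style of Achlioptas and McSherry (2007).

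**Lemma 2.** *For $0<t\le\rho$, there is a set $\mathcal N$ of $k\times k$ matrices with $\log|\mathcal N|\le Ck(\rho/t)^2\log^2(2k)$ such that every $A$ with $\rho_1(A)\le\rho$ is within $t$ of $\mathcal N$ in operator norm.*

*Proof.* Let $Y=k\rho\operatorname{sign}(A_{ij})e_ie_j^T$ with probability $|A_{ij}|/(k\rho)$, and let $Y=0$ with the remaining probability. Then $\mathbb EY=A$ and $\|Y-A\|\le2k\rho$. Both $\mathbb EYY^T$ and $\mathbb EY^TY$ have norm at most $k\rho^2$. For the average $\bar Y$ of $m$ independent copies, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
$$\mathbb E\|\bar Y-A\|\le\sqrt{\frac{2k\rho^2\log(2k)}m}+\frac{2k\rho\log(2k)}{3m}.$$
This is less than $t$ for $m=\lceil8k(\rho/t)^2\log(2k)\rceil$. Whatever $A$ is, $\bar Y$ takes its values in one fixed set of at most $(2k^2+1)^m$ matrices. Take that set as $\mathcal N$. ∎

### S2. Proof of Theorem 1

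**Upper bound.** Take a $k$-block $B$ above the diagonal; blocks below it are estimated by transposition. Put $R=M_1k^{-\alpha}$, so that $\rho_1(\Sigma_B)\le R$. If $R<n^{-1/2}$, estimate the block by zero, which gives $N_q(\tilde D)\le1$.

Otherwise, let $t$ range over the numbers $2^jn^{-1/2}\le2R$ with $j\ge0$. Let $\mathcal N_t$ be the set from Lemma 2 with $\rho=2R$. For $Q\in\mathcal N_t$ and $r\le k$, let $P_{Q,r}=\sum_{j\le r}u_jv_j^T$ be formed from the leading $r$ singular vector pairs of $Q$. Put $x_t=C_1k(R/t)^2L^2$ with $C_1$ large. By (S.2), (S.3) and a union bound, with probability at least $1-Cp^{-3}$ all blocks satisfy
$$\|E_B\|\le\lambda_k,\qquad|\langle P_{Q,r},E_B\rangle|\le2M_0\big(\sqrt{rx_t/n}+x_t/n\big)\quad\text{for all }t,Q,r. \tag{S.8}$$

Consider the compact convex set of matrices $A$ such that $\rho_1(A)\le R$ and (S.8) holds with $S_B-A$ in place of $E_B$. Estimate $\Sigma_B$ by the element of least Frobenius norm, or by zero if the set is empty. On the event (S.8) the set contains $\Sigma_B$. Thus $\|D_B\|\le2\min(\lambda_k,R)$, and (S.6) holds.

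Fix $t$, and let $r$ be the number of singular values of $D_B$ above $3t$. Suppose $r\ge1$, and choose $Q\in\mathcal N_t$ with $\|Q-D_B\|\le t$. Then $d_r(Q)\ge2t$, so
$$rt\le\langle P_{Q,r},D_B\rangle\le4M_0\big(\sqrt{rx_t/n}+x_t/n\big).$$
Since $t\le2M_1$, it follows that $r\le Cx_t/(nt^2)$. Equivalently, $rt^4\le CkR^2L^2/n$.

Sum over the ranges $(3t,6t]$, of which there are at most $CL$, and add the singular values that are at most $3n^{-1/2}$. This gives $N_4(D_B)^4\le CL^3R^2/n$, and hence $N_4(\tilde D)\lesssim\sqrt{ak}$. For $q\ge4$, (S.1) and (S.6) now yield
$$N_q(\tilde D)\lesssim\min(\sqrt k,ak)^{1-4/q}(ak)^{2/q}.$$
On $[k_F,k_O]$ the right side is a multiple of a power of $k$, with endpoint values $n^{\theta_F/2}$ and $n^{\theta_O/2}$. It decreases for $k\ge k_O$. This proves (S.5) with $\theta=\theta^*$. For $q<4$, use $N_q\le N_4$ and note that $\theta^*=\theta_F$ for all $q\le4$.

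**Lower bound.** Let $m=\lfloor p/(2k)\rfloor$ and $\Sigma=(M_0/2)(I+\Xi)$. Here $\Xi$ has $m$ diagonal blocks
$$\begin{pmatrix}0&F_b\\F_b^T&0\end{pmatrix},\qquad F_b\in\mathbb R^{k\times k},$$
and is zero elsewhere. We use two families indexed by signs, with $\delta$ a small constant:

(a) $k=\lfloor k_F\rfloor$, and every entry of every $F_b$ is $\pm\delta n^{-1/2}$;

(b) $k=\lfloor k_O\rfloor$, and $F_b=\delta(nk)^{-1/2}\varepsilon_b\mathbf 1^T$ with $\varepsilon_b\in\{\pm1\}^k$.

In both families the entries are at most $\delta k^{-\alpha-1}$ in absolute value, so (S.7) applies. Changing one sign changes $\Sigma$ by at most $C\delta/\sqrt n$ in Frobenius norm. The Kullback–Leibler divergence between the two sample laws is then at most $C\delta^2\le1/2$, and their total variation distance is at most $1/2$. By Assouad's argument, under the uniform prior any procedure gets each sign wrong with probability at least $1/4$.

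Let $D=\hat\Sigma-\Sigma$. In family (a) we obtain $\mathbb E\|D\|_F^2\ge cmk^2/n$. Hence $R_q\ge ck/n\ge cn^{\theta_F-1}$.

In family (b), let $V$ be the $p\times m$ matrix whose $b$th column equals $k^{-1/2}$ on the second half of block $b$ and zero elsewhere. Its columns are orthonormal. Each of the $mk$ signs appears as an entry of $\Sigma V$, multiplied by $M_0\delta/(2\sqrt n)$. Therefore $\mathbb E\|DV\|_F^2\ge cmk/n$. Since $\|D\|_q^2\ge\|DV\|_q^2\ge m^{2/q-1}\|DV\|_F^2$, we obtain
$$R_q\ge c(m/p)^{2/q}k/n\ge cn^{\theta_O-1}.\qquad∎$$

### S3. Proof of Theorem 2

Let $k=\lfloor n^{\theta_T}\rfloor$ and $m=\lfloor p/(4k)\rfloor$. Then $k=o(p)$ and $m\to\infty$. Choose a $k\times k$ matrix $A$ and a number $t$ as follows.

- If $q\ge s'$, take $A=k^{-1}\mathbf 1\mathbf 1^T$ and $t=c_1k^{-\alpha}$.
- If $q<s'$, take $A$ to be the antidiagonal permutation matrix and $t=c_1k^{-\alpha-1/s'}$.

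In both cases $A$ is a partial isometry. Its rank $r$ is $1$ or $k$, and $t(r/k)^{1/q}\asymp\sqrt{k/n}$.

Let $U$ be the $p\times p$ matrix with $A$ in the upper right corner of each of the first $m$ diagonal blocks of size $2k$, and zeros elsewhere. By (S.7), the matrix $\Sigma=(M_0/2)\{I+t(U+U^T)\}$ lies in $\mathcal F_{\alpha,s}$. We drop the factor $M_0/2$, which affects only constants. Put $W^2=k^{-1}\sum_{h=1}^{2k}w_h^2$.

*Large weights.* The last $p-2km\ge p/2$ coordinates are independent standard normal. For $1\le h\le2k$, the sum of $S_{i,i+h}^2$ over pairs of these coordinates has mean at least $p/(3n)$. Its variance is $O(p/n^2)$, because each term is independent of all but at most two others. By Chebyshev's inequality, all $2k$ sums exceed $p/(4n)$ with probability $1-O(k/p)$. On this event, $W\ge1/8$ implies
$$N_q(\hat\Sigma^w-\Sigma)^2\ge N_2(\hat\Sigma^w-\Sigma)^2\ge ck/n.$$

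*Small weights.* Put $\xi_h=\sum_iU_{i,i+h}S_{i,i+h}$. For both choices of $A$ we have $\sum_iU_{i,i+h}^2\le mr/k$. Hence $0\le\mathbb E\xi_h\le mtr/k$. Since $t^2\ge ck/n$, we also have
$$\operatorname{var}(\xi_h)\le\frac{Cmr}{kn}\le\frac Cm\Big(\frac{mtr}k\Big)^2.$$
Thus $\mathbb E\sum_{h=1}^{2k}\xi_h^2\le3(mtr)^2/k$. With probability at least $13/16$, the sum is at most $16(mtr)^2/k$.

On this event, $W<1/8$ implies $|\langle U,\hat\Sigma^w\rangle|=|\sum_hw_h\xi_h|\le mtr/2$ by the Cauchy–Schwarz inequality. On the other hand, $\langle U,\Sigma\rangle=mtr$ and $\|U\|_{q'}=(mr)^{1-1/q}$. Hölder's inequality gives
$$N_q(\hat\Sigma^w-\Sigma)\ge\frac t2\Big(\frac{mr}p\Big)^{1/q}\ge c\sqrt{k/n}.$$

Neither event depends on the weights, and both hold together with probability at least $3/4$. On their intersection the loss is at least $ck/n$ for every choice of weights. ∎

### S4. Proof of Theorem 3

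For $s\ge2$ we have $\theta^\dagger=\theta^*$, and (S.4) holds with $t=2$. As the argument uses the tail condition only through (S.4), we may assume $s\le2$.

Work on the event (S.3), fix a $k$-block $B$, and put $\Delta=\Sigma_B-H_B$. The entrywise noise is at most the threshold $\lambda_1$, so
$$|\Delta_{ij}|\le\min(|\sigma_{ij}|,2\lambda_1).$$
The error of (3.6) is $D_B=T_{\lambda_k}(\Delta+E_B)-\Delta$. The map $T_{\lambda_k}$ moves a matrix by at most $\lambda_k$ in operator norm, so $\|D_B\|\le2\lambda_k$. Weyl's inequality gives $d_j\{T_{\lambda_k}(\Delta+E_B)\}\le d_j(\Delta)$ for all $j$. Hence every Schatten norm of $D_B$ is at most twice that of $\Delta$. In particular, $\|D_B\|\le2\rho_1(\Delta)\le2M_1k^{-\alpha}$, and (S.6) holds.

For $s\le t\le2$ we have $\rho_t(\Delta)^t\le(2\lambda_1)^{t-s}\rho_s(\Sigma_B)^s$. Lemma 1 and (S.4) therefore give
$$N_{t'}(\tilde D)\lesssim(a^sk)^{1/t}\qquad(s\le t\le2). \tag{S.9}$$
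The quantity $a^sk$ decreases in $k$. It equals $k$, $k^{1/2}$ and $k^{1-s/2}$ at $k_F$, $k_C$ and $k_O$, respectively. Three cases remain.

*Case 1: $k_F\le k\le k_C$.* Combining (S.1), (S.6) and (S.9) with $t=2$ gives
$$N_q(\tilde D)\lesssim k^{1/2-1/q}(a^sk)^{1/q}.$$
This is a multiple of a power of $k$, with endpoint values $n^{\theta_F/2}$ and $n^{\theta_C/2}$.

*Case 2: $k\ge k_C$ and $q\le s'$.* Taking $t=q'$ in (S.9) gives
$$N_q(\tilde D)\lesssim(a^sk)^{1-1/q}\le n^{\theta_C/2}.$$

*Case 3: $k\ge k_C$ and $q>s'$.* Take $t=s$ in (S.9) and interpolate between $N_{s'}$ and $N_\infty$. This gives
$$N_q(\tilde D)\lesssim\min(\sqrt k,ak)^{1-s'/q}(a^sk)^{(s'-1)/q}.$$
On $[k_C,k_O]$ the right side is a multiple of a power of $k$. Since $(1-s/2)(s'-1)=s'/2-1$, its endpoint values are $n^{\theta_C/2}$ and $n^{\theta_O/2}$. It decreases for $k\ge k_O$.

Thus (S.5) holds with $\theta=\theta^\dagger$. ∎

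### S5. Proof of Theorem 4

By Theorem 1 we may assume $\theta_C>\theta^*$, so that $2<q<\infty$ and $s<2$. Suppose that a polynomial-time estimator has $R_q(\hat\Sigma)<n^{\theta_C-1-\eta}$ for infinitely many pairs $(n,p)$ satisfying (2.1). Call these pairs *favorable*.

For a favorable pair put $k=\lfloor k_C\rfloor$. Then $k=o(n)$, we have $p\le k^{c_2}$ for a fixed integer $c_2$, and
$$nR_q(\hat\Sigma)\le2k^{1-1/q-\eta}. \tag{S.10}$$
Fix a rational $\epsilon$ with $0<\epsilon\le\min(\eta,1/q)/8$, and set
$$\kappa=\lfloor(2k)^{1/2-\epsilon}\rfloor,\qquad r=\lfloor\sqrt k\rfloor,\qquad\ell=\log k,\qquad\gamma=1/\ell .$$
We shall construct a test of $G(2k,1/2)$ against $G(2k,1/2,\kappa)$. A quantity is *negligible* if it is eventually smaller than every power of $1/k$. A *Gaussian matrix* is one with independent standard normal entries.

**Step 1: A prior with many cliques.** Draw $r$ independent uniform $\kappa$-subsets of $\{1,\dots,2k\}$. Let $u_h,v_h\in\{0,1\}^k$ be the two halves of the indicator vector of the $h$th subset. Put
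$$\Theta=\gamma\sum_{h=1}^ru_hv_h^T,\qquad F=\frac{\Theta}{3\sqrt n},\qquad\Gamma(\Theta)=\begin{pmatrix}I&F\\F^T&I+F^TF\end{pmatrix}.$$

Call the draw *regular* if no vertex lies in more than $\ell$ subsets. This fails with probability at most $2k\{r\kappa/(2k)\}^{\ell}\le2k^{1-\epsilon\ell}$, which is negligible. For a regular draw and any choice of signs,
$$\rho_1\Big(\sum_h\pm u_hv_h^T\Big)\le\kappa\ell. \tag{S.11}$$
For a regular draw, the entries of $\Theta$ lie in $[0,1]$ and $\rho_1(\Theta)\le\kappa$. Since $\sqrt n\ge k^{\alpha+1-1/(2s)}$, it follows that
$$\rho_s(F)\le\kappa^{1/s}n^{-1/2}=o(k^{-\alpha-1/s'}),\qquad\rho_s(F^TF)\le\rho_1(F)\rho_s(F)\le\rho_s(F).$$

Take $m=\lfloor p/(2k)\rfloor$ independent copies $\Theta_1,\dots,\Theta_m$ of $\Theta$, and let
$$\Sigma=\tfrac{M_0}2\operatorname{diag}\{\Gamma(\Theta_1),\dots,\Gamma(\Theta_m),I_{p-2km}\}. \tag{S.12}$$
By (S.7), $\Sigma\in\mathcal F_{\alpha,s}$ outside an event of negligible probability.

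**Step 2: From the graph to two noisy matrices.** This step uses devices of Ma and Wu (2015) and Brennan et al. (2018). Let $\mu=\sqrt2\gamma$, and let $\phi_\mu$ be the $N(\mu,1)$ density. Form a $k\times k$ matrix $Y^0$ by independent draws. If the vertices $i$ and $k+j$ are adjacent, draw $Y^0_{ij}$ from $\phi_\mu$. Otherwise draw it from the density $g$ proportional to $(2\phi_0-\phi_\mu)_+$. Rejection sampling from $\phi_0$ produces a draw from $g$ with probability at least $1/2$ per trial, so stopping after $k$ trials causes a negligible error.

Put $\zeta=\int(\phi_\mu-2\phi_0)_+$. Then
$$\zeta\le P\{N(0,1)>\mu^{-1}\log2-\mu/2\}\le e^{-c\ell^2}.$$
Also $\int|g-(2\phi_0-\phi_\mu)|\le2\zeta$, so the mixture $(\phi_\mu+g)/2$ is within $\zeta$ of $\phi_0$ in total variation.

Up to a negligible total variation error, which we ignore from now on, $Y^0$ is therefore a Gaussian matrix under the null. Under the alternative it is $\mu u_1v_1^T$ plus an independent Gaussian matrix, where $(u_1,v_1)$ is the indicator of the planted clique.

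With a fresh Gaussian matrix $Z$, set $Y^\pm=(Y^0\pm Z)/\sqrt2$. Under the alternative,
$$Y^\pm=\gamma u_1v_1^T+Z^\pm,$$
where $Z^+$ and $Z^-$ are Gaussian matrices independent of each other and of the clique. Under the null, $Y^\pm=Z^\pm$.

**Step 3: From $Y^+$ to a sample.** Simulate the remaining pairs $(u_h,v_h)$, $2\le h\le r$, and put
$$Y=Y^++\gamma\sum_{h\ge2}u_hv_h^T.$$
Under the alternative, $Y=\Theta+Z^+$.

Draw independent $n\times k$ Gaussian matrices $G$ and $W$. Since $k\le n$, we have $\|G\|<3\sqrt n$ with probability at least $1-e^{-n/2}$. In that case let $K$ be the Cholesky factor with $KK^T=I_n-GG^T/(9n)$, and set
$$G'=\frac{GY}{3\sqrt n}+KW.$$
Otherwise set $G'=0$.

Under the alternative, given $\Theta$ and a matrix $G$ with $\|G\|<3\sqrt n$, the columns of $G'-GF$ are independent $N(0,I_n)$ vectors. Thus, given $\Theta$, the rows of $(G,G')$ are within total variation distance $e^{-n/2}$ of $n$ independent draws from $N\{0,\Gamma(\Theta)\}$.

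Choose $J$ uniformly from $\{1,\dots,m\}$ and use $(G,G')$ as the data for block $J$. Simulate every other block from its own independent copy of $\Theta$, fill the leftover coordinates with standard normals, and multiply everything by $\sqrt{M_0/2}$. Under the alternative, up to negligible error, the result is a sample from $N(0,\Sigma)$ with $\Sigma$ drawn from (S.12). To the same accuracy, $J$ is independent of the pair formed by $\Sigma$ and the sample.

**Step 4: The test and its size.** Run $\hat\Sigma$ on this sample. Let $\hat\Theta$ be $6\sqrt n/M_0$ times the upper right $k\times k$ corner of its $J$th diagonal block. Put
$$M=\hat\Theta-\gamma\sum_{h\ge2}u_hv_h^T,$$
and reject the null if $\langle M,Y^-\rangle>\ell\|M\|_F$.

Under the null, $Y^-$ is a Gaussian matrix independent of $M$. The rejection probability is at most $e^{-\ell^2/2}$ plus the error from Step 2, so it is negligible. This holds uniformly over all $p\ge n\ge2k$, favorable or not.

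**Step 5: The power at a favorable pair.** Work under the alternative. Let $\Delta=\hat\Theta-\Theta$, so that $M=\gamma u_1v_1^T+\Delta$.

By Step 1 and Markov's inequality, $N_q(\hat\Sigma-\Sigma)^2\le\ell R_q(\hat\Sigma)$ with probability $1-o(1)$. Let $D_1,\dots,D_m$ be the upper right corners of the diagonal blocks of $\hat\Sigma-\Sigma$. Pinching gives $\sum_b\|D_b\|_q^q\le\|\hat\Sigma-\Sigma\|_q^q$. Since $J$ is uniform and independent, with probability $1-o(1)$ we have $\|D_J\|_q^q\le(\ell/m)\|\hat\Sigma-\Sigma\|_q^q$. Using $p/m\le4k$ and (S.10), we find that with probability $1-o(1)$,
$$\|\Delta\|_q\le C\ell\,k^{1/2+1/(2q)-\eta/2}. \tag{S.13}$$

Let $\mathcal E$ be the event that (S.13) holds and the $r$ subsets are regular. On $\mathcal E$, every matrix $\sum_h\pm u_hv_h^T$ has rank at most $r$, and by (S.11) it has operator norm at most $\kappa\ell$. Its Schatten $q'$-norm is thus at most $r^{1-1/q}\kappa\ell$. Choose the signs to be those of $u_h^T\Delta v_h$. Hölder's inequality gives
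$$\frac1r\sum_{h=1}^r|u_h^T\Delta v_h|\le r^{-1/q}\kappa\ell\,\|\Delta\|_q\le C\ell^2\kappa\,k^{1/2-\eta/2}=o(\gamma\kappa^2), \tag{S.14}$$
where the last step uses $\epsilon<\eta/2$.

The estimator is never told which of the $r$ subsets came from the graph. More precisely, $\Delta$ is a function of $\Theta$ and of randomness independent of the pairs $(u_h,v_h)$. These pairs are independent and identically distributed, and both $\Theta$ and $\mathcal E$ are symmetric in them. Hence $\mathbb E(|u_h^T\Delta v_h|\mathbf 1_{\mathcal E})$ does not depend on $h$. By (S.14) and Markov's inequality,
$$|u_1^T\Delta v_1|=o_P(\gamma\kappa^2).$$

The planted clique splits almost evenly between the two halves of the vertex set, so $\|u_1\|^2\|v_1\|^2\ge\kappa^2/5$ with probability $1-o(1)$. Therefore, with probability $1-o(1)$,
$$\langle M,\gamma u_1v_1^T\rangle\ge\frac{\gamma^2\kappa^2}6,\qquad\|M\|_F\le\kappa+k^{1/2-1/q}\|\Delta\|_q\le k^{1-1/(2q)}.$$
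The ratio of the first quantity to the second is at least $ck^{1/(2q)-2\epsilon}/\ell^2$, which eventually exceeds $2\ell$. Finally, $Z^-$ is independent of $M$, so $\langle M,Z^-\rangle/\|M\|_F$ is standard normal given any nonzero $M$. The test thus rejects with probability $1-o(1)$.

**Step 6: Conclusion.** Given a graph on $2k$ vertices, run Steps 2–4 for every pair with $2k\le n\le p\le k^{c_2}$, and reject if any run rejects. This takes time polynomial in $k$. By Step 4 and a union bound, the size tends to zero. By Step 5, the power tends to one along the infinitely many $k$ that arise from favorable pairs. This contradicts Hypothesis PC. ∎
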